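# One number of repetitions is not enough: minimax designs for the Sobol indices of stochastic computer models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sobol indices of a stochastic computer model are usually estimated after tuning a single number of repetitions. It is asked how many different numbers of repetitions a design needs, and whether they should depend on the outputs. The loss is the summed mean squared error of the $p$ first-order indices after $T$ runs. A fourth moment is assumed, but neither smoothness nor additivity. For $T$ above a polynomial in $p$, the minimax risks are determined up to constants. With one number of repetitions the risk is $\sqrt p/T$. With $L\le\log p$ numbers it is $L\,p^{1/(L+1)}(\log p)^{(L-1)/(L+1)}/T$. Over all designs fixed in advance it is $(\log p)^2/T$, and over all sequential designs it is $(\log p)/T$. In comparison, pick-freeze sampling and pairs of replicated Latin hypercubes cannot do better than $p/T$, whatever the estimator.

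**Keywords:** Sobol indices; stochastic model; repetitions; minimax risk; sequential design.

**Contents.** 1 Introduction. 2 Designs for stochastic sensitivity analysis. 3 How many numbers of repetitions? 4 A procedure with several numbers of repetitions. 5 Discussion. A Proofs. B A common analysis of the two rules. C Information calculations.

## 1 Introduction

A sensitivity analysis typically calls for the Sobol indices [14] of all $p$ inputs at once. For a stochastic model, the $T$ available runs must be shared between new input values and repeated ones. Mazo [9] bounded the error made in ranking the inputs by a multiple of

$$\frac1T\Big(m\zeta_1+\zeta_2+\frac{\zeta_3}{m}\Big),\tag{1}$$

where $m$ is the number of repetitions and the $\zeta$'s depend on the model, and proposed to estimate the best $m$ in a pilot stage. The choice of $m$ is also studied in [7, 15, 18]. These works look for one good number of repetitions. We ask whether a good design can have only one, and if not, how many it needs.

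The answer lies in the dependence on $p$. Pick-freeze estimators have a summed mean squared error of order $p^2/T$. Replicated Latin hypercubes [10, 16] use each run for every input, which brings the order to $p/T$; an adaptive refinement is given in [2]. To our knowledge, $p/T$ is the best order in the literature for general models. Other methods need more structure: the rates for estimators based on an i.i.d. sample [1, 4] require regularity, and [3] requires a sparse additive model.

We show that the optimal order is $(\log p)/T$. We also determine the loss incurred when the design is fixed in advance, and when it is limited to $L$ numbers of repetitions.

The closest results concern a single population. Lee and Valiant [8] estimate the proportion of biased coins by adapting the number of flips of each coin. As in their work, our sequential lower bound goes through stopping rules for one unit. The preprint [12] studies how a limit on the number of distinct replication counts affects the estimation of a distribution of means. Adaptive inner sample sizes appear in nested simulation [5].

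In our problem $p$ populations share the same runs, and they interact. Favouring some values of one input distorts the law over which the effects of the other inputs are averaged. We avoid this distortion by adapting only the times at which fair gambles are played. The gambles are the classical Russian roulette, on which randomized multilevel estimators are also based [13]. Differences of outputs were used for small indices in [11].

Section 2 defines the designs. Section 3 states the minimax risks, and Section 4 gives the procedures that attain them. Limitations are discussed in Section 5. Appendix A contains the proofs, which rest on the results of Appendices B and C.

## 2 Designs for stochastic sensitivity analysis

### 2.1 Models and indices

Let $Y=f(X,Z)$, where $f$ is measurable, $X$ is uniform on $[0,1]^p$, and the noise $Z$ is independent of $X$. Independent inputs with other known laws are covered by a change of variables. A run at $x$ returns $f(x,Z)$ with a new copy of $Z$. Put $g(x)=\mathrm E f(x,Z)$ and $V_j=\operatorname{Var}\mathrm E[Y|X_j]$. The indices of the first and second kinds [9] are

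$$S_j'=\frac{V_j}{\operatorname{Var}Y},\qquad S_j''=\frac{V_j}{\operatorname{Var}g(X)}.$$

Every result below holds for both kinds, and $\mathbf S$ stands for either vector.

Fix $0<v\le1/25$. Let $\mathcal M$ be the class of models with

$$\mathrm EY^4\le1,\qquad\operatorname{Var}g(X)\ge v.$$

Throughout, $p\ge3$ and $\ell=\log p$. Positive constants $c,C$ depend at most on $v$ and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

### 2.2 Designs and their numbers of repetitions

**Definition 1.** *A sequential design makes at most $T$ runs, each chosen from the earlier outputs and an independent random seed. The design is fixed if the runs depend on the seed only. These classes are denoted by $\mathcal D_{\rm seq}$ and $\mathcal D_{\rm fix}$.*

A value given to an input is called a *level*. Let $r_{j,t}$ be the number of runs in which input $j$ has the same level as in run $t$. Repetitions are thus counted input by input, and the other inputs may change while a level is repeated.

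**Definition 2.** *A fixed design uses $L$ numbers of repetitions if, for each $j$, there are $b_1,\dots,b_L>0$ such that the expected number of runs $t$ with $r_{j,t}\notin\bigcup_l[b_l/4,b_l]$ is at most $T/p$. This class is denoted by $\mathcal D_L$.*

The class contains all designs with $L$ prescribed multiplicities, and it tolerates random fluctuations around them. The minimax risk of a class $\mathcal D$ is

$$\mathcal R(\mathcal D)=\inf\ \sup_{\mathcal M}\ \mathrm E\|\widehat{\mathbf S}-\mathbf S\|^2,$$

where the norm is Euclidean and the infimum runs over the designs in $\mathcal D$ and all estimators.

## 3 How many numbers of repetitions?

### 3.1 The minimax risks

We begin with the usual designs.

**Proposition 1.** *Let $T\ge p^2$. The minimax risk is at least $cp/T$ for*

*(i) sequential designs that use at most $2T/p$ distinct levels of each input;*

*(ii) fixed designs that use no level more than twice.*

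Case (i) contains pick-freeze sampling with any $m$, and the two-stage procedure of [9]. Case (ii) contains i.i.d. samples and pairs of replicated Latin hypercubes. Any gain must therefore come from the design. Put

$$\phi_L=L\,\ell\,\big(p/\ell^2\big)^{1/(L+1)}.$$

**Theorem 1.** *Let $T\ge Cp^6\log p$. Then, uniformly over the integers $1\le L\le\log p$,*

$$\mathcal R(\mathcal D_L)\asymp\frac{\phi_L}T,\qquad\mathcal R(\mathcal D_{\rm fix})\asymp\frac{(\log p)^2}T,\qquad\mathcal R(\mathcal D_{\rm seq})\asymp\frac{\log p}T.$$

*The lower bounds hold as soon as $T\ge p^2$, even for additive models with Gaussian noise.*

We have $\phi_1=\sqrt p$, $\phi_2\asymp(p\log p)^{1/3}$ and $\phi_3\asymp(p\log^2p)^{1/4}$. Every bounded $L$ loses a power of $p$. To match the best fixed design, $L$ must be of order $\log p$. Letting the repetitions depend on the outputs then saves exactly one more factor $\log p$.

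**Example 1.** Let $Y=\sum_jg_j(X_j)+Z$, where $g_j=\pm s^{-1/2}$ on an irregular set of measure of order $s/p$, and $g_j=0$ elsewhere. The indices are of order $1/p$ for every $s\in[1,p]$. Informally, for $s\le\sqrt p$ it takes about $s\log p$ repetitions to recognize a nonzero level. Fewer repetitions miss it, and more waste explorations. A fixed design pays this logarithm for each of about $\log p$ dyadic values of $s$. A sequential design can abandon unpromising levels early, but it must still serve every $s$.

### 3.2 Ranking the inputs

Let $R_j=\sum_i\mathbf 1(S_i\le S_j)$, and define $\widehat R_j$ in the same way from $\widehat{\mathbf S}$. The criterion of [9] is $\mathrm{MRE}=\mathrm E\sum_j|\widehat R_j-R_j|$.

**Corollary 1.** *Let $T\ge Cp^6\log p$. There is a sequential procedure such that, for every model in $\mathcal M$ with $\Delta=\min_{i\ne j}|S_i-S_j|>0$,*

$$\mathrm{MRE}\le\frac{C\log p}{T\Delta^2}.$$

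In place of $\log p$, the bound in [9, Proposition 1] has a factor of order $p^3$ multiplied by a sum of $p$ variance terms.

## 4 A procedure with several numbers of repetitions

### 4.1 The procedure

Take $\rho\ge2$, an integer $m_1\ge2$ and a multiple $N$ of $m_1$. For each *grade* $k=1,\dots,L$, put $m_k=m_1\rho^{k-1}$ and $n_k=N/m_k$. These are the nominal numbers of repetitions and explorations at grade $k$. Put $m_0=0$.

For each input $j$, draw a set $I_j$ of $n_1$ *pairs*. Pair $i$ consists of two uniform levels $x_i^+,x_i^-$. It has a *lifetime* $G_i\in\{1,\dots,L\}$ with $\mathrm P(G_i\ge k)=m_1/m_k$. All these variables are independent. The *pool* $I_{j,k}=\{i\in I_j:G_i\ge k\}$ has size $n_{j,k}$, with mean $n_k$.

A *block of grade $k$* consists of $N$ runs. In each run $t$, each input $j$ independently draws a uniform pair $i\in I_{j,k}$ and a uniform sign $\varepsilon_{j,t}$, and takes the level $x_i^{\varepsilon_{j,t}}$. With $Y_t$ the output, define for $i\in I_{j,k}$

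$$\xi_{i,t}=n_{j,k}\,\varepsilon_{j,t}\,Y_t\,\mathbf 1(i\text{ is drawn in run }t).$$

**Algorithm 1** (Estimate all first-order indices).

- *Preparation.* Draw the pairs and lifetimes. If some $n_{j,k}/n_k$ lies outside $[3/4,4/3]$, return $\mathbf 0$ without making any run.
- *Stage 1.* Use one of the two rules below to give each pair a grade $K_i\in\{0,\dots,G_i\}$ and the weight $w_i=m_{K_i}$. If $\sum_{i\in I_j}w_i>2N$ for some $j$, the final answer will be $\mathbf 0$.
- *Stage 2.* Run a new block of each grade $k$. Compute $U_{i,k}$ from that block, and then $\widehat V_j$:
$$U_{i,k}=\frac1{N(N-1)}\sum_{t\ne t'}\xi_{i,t}\xi_{i,t'},\qquad\widehat V_j=\frac2N\sum_{i\in I_j:\,K_i\ge1}w_i\,U_{i,K_i}.$$
- *Normalization.* Draw $n_1$ new uniform input vectors and run the model $m_1$ times at each. Take the sample variance of the first outputs (for $\mathbf S'$) or the sample covariance of the first and second outputs (for $\mathbf S''$). Project this number on $[v,1]$ and divide the $\widehat V_j$ by it.

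Both rules aim at $w_i\approx\min(1/\theta_i^2,p)$, where $\theta_i$ is half the difference between the main effects at $x_i^+$ and $x_i^-$. A pair whose effect is visible keeps its grade. Any other pair gambles: it moves up one grade if its lifetime allows, and is discarded otherwise.

**Fixed rule.** Given $L\le\ell$, put $\rho=\max\{2,(p/\ell^2)^{1/(L+1)}\}$ and $m_1=d\lceil\rho\rceil$. Here $d$ is the smallest odd integer above $C_0\ell$, and $C_0\ge40$ is a large absolute constant.

Run one block of each grade and split it into $d$ equal groups. For $k\le G_i$, let $\tilde\theta_{i,k}$ be the median of the $d$ group means of $\xi_{i,t}$ in block $k$. There is an *alarm* if $|\tilde\theta_{i,k}|>12\sqrt{d/m_k}$. Let $K_i$ be the first $k\le G_i$ at which there is an alarm or $k=L$. If there is no such $k$, let $K_i=0$. The outputs affect the weights only, so the design is fixed.

**Sequential rule.** Put $L=\lceil\log_2p\rceil$ and $m_k=2^k$. Each pair starts with grade $1$ and a counter equal to $0$. Its current weight is $w_i=m_k$ when its current grade is $k$. Play the following round $3L$ times, and let $K_i$ be the final grade.

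1. If $\sum_{i\in I_j}w_i>2N$ for some $j$, end Stage 1.
2. Make $N$ runs. In each run, each input $j$ independently draws pair $i\in I_j$ with probability $w_i/(2N)$, together with a uniform sign. With the remaining probability it takes a new uniform level.
3. For each pair of grade $1\le k<L$, compute $\tilde\theta_i=(2/w_i)\sum_t\varepsilon_{j,t}Y_t\mathbf 1(i\text{ is drawn in run }t)$ from this round. There is an *alarm* if $|\tilde\theta_i|>17/\sqrt{w_i}$.
4. If there is an alarm, add one to the counter. If there is none and the counter is positive, subtract one. If there is none and the counter is zero, the pair gambles: its grade becomes $k+1$ if $G_i>k$, and $0$ otherwise.

### 4.2 Theoretical analysis

**Theorem 2.** *Let $N\ge Cp^6$. With either rule, and for every model in $\mathcal M$,*

$$\mathrm E\|\widehat{\mathbf S}-\mathbf S\|^2\le\frac CN\Big(m_1+\frac p{m_L}\Big).\tag{2}$$

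*With the sequential rule, at most $(4L+1)N$ runs are made. With the fixed rule, at most $(2L+1)N$ runs are made, and the design belongs to $\mathcal D_L$ for every $T\ge(2L+1)N$.*

The bound (2) has the shape of (1). However, its first term involves only the smallest number of repetitions, and its second term only the largest. The two terms no longer have to be balanced by a single $m$. What remains is the cost of the $L$ grades that connect $m_1$ to $m_L$.

## 5 Discussion

The minimax risk has been determined for each number of repetition counts, for fixed designs and for sequential designs. Since the lower bounds use additive models, arbitrary interactions cost only a constant factor. The optimal sequential design needs only $O(\log p)$ batches of runs.

Several points are not settled. First, the upper bounds are proved for $T\ge Cp^6\log p$. They give the order in $p$ of the coefficient of $1/T$, but they say nothing about small budgets. Second, the constants are not optimized, and no numerical experiment is reported. Third, Corollary 1 is only an upper bound on the MRE. Finally, the hard models are irregular, and smoothness assumptions may lower the risks.

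## References

[1] S. Da Veiga and F. Gamboa. Efficient estimation of sensitivity indices. *Journal of Nonparametric Statistics*, 25(3):573–595, 2013.

[2] G. Damblin and A. Ghione. Adaptive use of replicated Latin hypercube designs for computing Sobol' sensitivity indices. arXiv:2103.09572.

[3] Y. De Castro and A. Janon. Randomized pick-freeze for sparse Sobol indices estimation in high dimension. arXiv:1403.5537.

[4] F. Gamboa, P. Gremaud, T. Klein, and A. Lagnoux. Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli*, 28(4), 2022.

[5] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

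[7] H. M. Kouye and G. Mazo. Regularizing nested Monte Carlo Sobol' index estimators to balance the trade-off between explorations and repetitions in global sensitivity analysis of stochastic models. arXiv:2210.08807.

[8] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

[9] G. Mazo. The Sobol method in sensitivity analysis for stochastic computer models. hal-02113448v1, 2019.

[10] M. D. McKay. Evaluating prediction uncertainty. Technical Report NUREG/CR-6311, 1995.

[11] A. B. Owen. Better estimation of small Sobol' sensitivity indices. *ACM Transactions on Modeling and Computer Simulation*, 23(2), 2013.

[12] Replication counts for estimating a distribution of means. Preprint, arXiv:2612.50815.

[13] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

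[14] I. M. Sobol. Sensitivity estimates for nonlinear mathematical models. *Mathematical Modelling and Computational Experiments*, 1(4):407–414, 1993.

[15] Y. Sun, D. W. Apley, and J. Staum. Efficient nested simulation for estimating the variance of a conditional expectation. *Operations Research*, 59(4):998–1007, 2011.

[16] J.-Y. Tissot and C. Prieur. A randomized orthogonal array-based procedure for the estimation of first- and second-order Sobol' indices. *Journal of Statistical Computation and Simulation*, 85(7):1358–1381, 2015.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] J. Zhang and X. Chen. Nested simulation methods for Sobol' index estimation: bias correction, budget allocation, and Latin hypercube sampling. arXiv:2607.05809.

## A Proofs

### Proof of Theorem 1

**Upper bounds.** Apply Theorem 2 with the largest $N$ allowed by the budget, so that $N\ge cT/L$. For the sequential rule, $m_1+p/m_L\le3$. For the fixed rule, $m_1\le C\ell\rho$ and $p/m_L\le p/(\ell\rho^L)\le\ell\rho$. Since $p\ge\ell^2$, we have $\rho\le2(p/\ell^2)^{1/(L+1)}$, so the risk is at most $C\phi_L/T$. Taking $L=\lfloor\ell\rfloor$ gives $C\ell^2/T$.

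**Lower bound for $\mathcal D_{\rm seq}$.** Combine Lemmas 2 and 3 of Appendix C with $\phi=\ell$.

**Lower bound for $\mathcal D_{\rm fix}$.** Let $\iota$ be the function in Lemma 4. By Lemmas 2 and 4, a lower bound $c\phi/T$ with $1\le\phi\le p$ follows if, for each $j$, some $s\in[1,p]$ satisfies

$$\mathrm E\sum_t\iota(r_{j,t},s)\le CT/\phi.\tag{3}$$

It suffices that (3) hold on average over a random $s$. Note that $\ell^2\le p$ and $\phi_L\le\ell\sqrt p\le p$. Since $\iota\le e$, (3) is immediate for bounded $p$, and we may assume that $p$ is large.

Take $\phi=\ell^2$. In Lemma 5 use $a_l=2\ell\,4^{l-1}$ and $a_l'=4a_l$ for $l=1,\dots,r$, with $r$ maximal subject to $a_r'\le p/\phi$. No value of $m$ is excluded. We have $r\ge c\ell$ and $y(a_l)\ge r-l+1$. Thus $\Gamma\ge c\ell^2$, which gives (3).

**Lower bound for $\mathcal D_L$.** Put $\rho_*=(p/\ell^2)^{1/(L+1)}$ and $\phi=\phi_L=L\ell\rho_*$. If $\rho_*\le2e^2$, then $\phi\le C\ell^2$ and the previous bound applies. Assume $\rho_*>2e^2$, and put

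$$m^\circ=\frac p\phi=\frac{\ell\rho_*^L}L,\qquad\lambda=\frac1L\log\frac{m^\circ}{2\ell}\ge\log\frac{\rho_*}2\ge2.$$

Then $e^\lambda\ge\rho_*/2$ and $L\lambda\ge c\ell$.

The runs outside the windows $[b_l/4,b_l]$ contribute at most $eT/p\le eT/\phi$ to (3). If every $b_l\le m^\circ$, take $s=p$: then $\iota\le e/\phi$ on the windows, and (3) holds.

Otherwise, at most $L-1$ of the $b_l$ lie in $(2\ell,m^\circ)$. They cut $[2\ell,m^\circ]$ into at most $L$ intervals $[a,a']$, and no window meets any $(a,a'/4)$. Keep the intervals for which

$$z:=\log(a'/a)-(\lambda-1)\ge0.$$

They satisfy $a'\ge2a$. The logarithmic lengths of all the intervals sum to $L\lambda$, so the values of $z$ over the kept intervals sum to at least $L$.

Number the kept intervals $i=1,\dots,r$ from the right. The $i$th has $y(a)\ge i(\lambda-1)\ge i\lambda/2$. By the arithmetic-geometric mean inequality, $r!\ge(r/e)^r$ and $e^x\ge x^2/2$,

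$$\Gamma\ge\frac\lambda2e^{\lambda-1}\sum_{i=1}^rie^{z_i}\ge\frac\lambda2e^{\lambda-2}\,r^2e^{L/r}\ge cL^2\lambda e^\lambda\ge c\phi.$$

Lemma 5 now gives (3). ∎

### Proof of Proposition 1

We check the hypothesis of Lemma 2 with $\phi=p$, using the measures of Lemma 4.

For (i), take $s=1$. Then $\psi(A_i)\le|A_i|\le(4p)^{-1}(M^i_1(\tau_i)+1)\mathbf 1(\tau_i>0)$. Optional stopping gives

$$\mathrm E^i\psi(A_i)\le\frac{\mathrm P^i(\tau_i>0)}{2p}\le\frac{\mathrm P_\alpha(\tau_i>0)}p.$$

The sum over $i$ is at most $2T/p^2$. For (ii), take $s=p$ in Lemma 4 and note that $\iota(m,p)\le2e/p$ for $m\le2$. ∎

### Proof of Corollary 1

Put $e_j=|\widehat S_j-S_j|$. An unordered couple $\{i,j\}$ contributes at most $2$ to $\sum_j|\widehat R_j-R_j|$, and it contributes only if $|S_i-S_j|\le2\max(e_i,e_j)$. Charge it to the index with the larger error. Index $j$ is charged at most $2\lfloor2e_j/\Delta\rfloor\le8e_j^2/\Delta^2$ times. Hence $\mathrm{MRE}\le16\,\mathrm E\|\widehat{\mathbf S}-\mathbf S\|^2/\Delta^2$, and Theorem 1 applies. ∎

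### Proof of Theorem 2

The numbers of runs are read off the algorithm. Both rules have $m_L\le Cp$; for the fixed rule this follows from $m_L\le C\ell\max(2^\ell,p/\ell^2)$. We use the notation of Appendix B and verify conditions (F) and (S1)–(S3) of Proposition 2.

**The fixed rule.**

*Condition (F).* Let $w_i^{(k)}=m_{k'}$ if pair $i$ has its first alarm at some $k'<k$, and let $w_i^{(k)}=m_k\mathbf 1(G_i\ge k)$ otherwise. Then $w_i^{(1)}=m_1$ and $w_i^{(L)}=w_i$. Condition on the levels, on all the variables $\min(G_i,k)$, and on the first $k$ blocks. The $w_i^{(k+1)}$ are then independent with means $w_i^{(k)}$. Products over distinct pairs are therefore martingales in $k$, which gives (F).

*Condition (S3).* Let $B_i$ be the event that, for some $k\le G_i$, one of the following holds:

$$\delta_{i,k}^2>\frac{1+h_i}{m_L},\qquad h_{i,k}>2(1+h_i),\qquad|\tilde\theta_{i,k}-\theta_{i,k}|>3\sqrt{dh_{i,k}/m_k}.$$

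Work on $\Omega$. By Lemma 1, the first event has probability at most $m_L/n_k$ given $\mathcal G$ and $x_i^\pm$. On the second, $h_i^2\le\eta_{i,k}^2$, whose conditional mean is at most $1/n_k$.

Given $\mathcal P$, a group mean has variance at most $\frac43dh_{i,k}/m_k$. It deviates by more than the third threshold with probability below $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-d/8}\le p^{-5}$. Summing over $k$,

$$\mathrm E[h_i^2\mathbf 1_{B_i\cap\Omega}\,|\,G_i]\le4m_L^2/N+Lp^{-5}\le Cp^{-4}.$$

*Conditions (S1) and (S2).* Outside $B_i$, for all $k\le G_i$,

$$|\tilde\theta_{i,k}-\theta_i|\le6\sqrt{d(1+h_i)/m_k}.$$

If $h_i\le2$ and $m_k\theta_i^2\le1$, there is no alarm at $k$, because $1+6\sqrt3<12$. This gives (S2). If $K_i=k\ge2$, there was no alarm at $k-1$, so

$$m_k\theta_i^2\le18^2d\rho(1+h_i)\le18^2m_1(1+h_i).$$

The last bound also holds for $k=1$, since $\theta_i^2\le h_i$. This gives (S1).

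*Membership in $\mathcal D_L$.* Put $\bar m_k=m_1+\dots+m_k$ and $b_k=2\bar m_k$. Condition on lifetimes in $\Omega$, and on a given run using a given level of lifetime $k$. The multiplicity of that level is a sum of independent Bernoulli variables with mean in $[\frac34\bar m_k,\frac43\bar m_k+1]$. By Chernoff's bound it falls outside $[b_k/4,b_k]$ with probability at most $2e^{-cm_1}$, which is below $1/p$ for $C_0$ large. The levels used for normalization have multiplicity $m_1$. Hence Definition 2 is satisfied.

**The sequential rule.**

*Condition (F).* Let $w^{(s)}$ be the weights after $s$ rounds, kept constant if the stage has ended. Let $\mathcal F_s$ be generated by the levels of the pairs and the first $s$ rounds, including the results of the gambles. Put $\bar w_i=m_L\mathbf 1(G_i=L)$. A lifetime is consulted only when its pair gambles. Therefore,

$$\text{given }\mathcal F_s,\text{ the }\bar w_i\text{ are independent with means }w_i^{(s)}.\tag{4}$$

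Taking $s=3L$ gives (F).

*Condition (S3).* Let $\mu$ be the uniform law on $[0,1]$ and $\pi_i$ the uniform law on $\{x_i^+,x_i^-\}$. Define the signed measure

$$\mu_j[w]=\mu+\frac1{2N}\sum_{i\in I_j}w_i(\pi_i-\mu).$$

If round $s+1$ is played, its inputs have law $\bigotimes_j\mu_j[w^{(s)}]$. Fix $i\in I_j$. Let $\theta_i^{(s)}$ and $h_i^{(s)}$ be the integrals of $H_i$ and $Q_i$ against $\bigotimes_{j'\ne j}\mu_{j'}[w^{(s)}]$.

These integrals are affine in each weight, and (4) remains true for the pairs outside $I_j$ when $G_i$ is added to $\mathcal F_s$. They are thus the conditional expectations, given $\mathcal F_s$ and $G_i$, of the same integrals computed with $\bar w$. The measures $\mu_{j'}[\bar w]$ are independent, and (6) applies to them with

$$\gamma=\frac{n_1\mathrm E\bar w_i^2}{8N^2}=\frac1{8n_L}.$$

Doob's inequality yields

$$\mathrm E\Big[\max_s(\theta_i^{(s)}-\theta_i)^2\,\Big|\,x_i^\pm,G_i\Big]\le\frac{h_i}{n_L},\qquad\mathrm E\Big[\max_s(h_i^{(s)}-h_i)^2\,\Big|\,G_i\Big]\le\frac1{n_L}.\tag{5}$$

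Call round $s+1$ *good* for $i$ if it is played, $(\theta_i^{(s)}-\theta_i)^2\le(1+h_i)/m_L$, and $h_i^{(s)}\le2(1+h_i)$. This is determined before the round. Let $B_i$ be the event that one of the $3L$ rounds is not good.

Every value of $G_i$ has probability at least $1/(2p)$. By (7), the stage therefore ends early with probability at most $2p^2(e/4)^{n_L}$, given the levels and $G_i$. Using (5) as Lemma 1 was used for the fixed rule, we obtain

$$\mathrm E[h_i^2\mathbf 1_{B_i}\,|\,G_i]\le\frac{m_L+1}{n_L}+2p^2(e/4)^{n_L}\le Cp^{-4}.$$

For the remaining conditions we work given $\mathcal P$. In a good round, and given the past, $\tilde\theta_i$ has mean within $\sqrt{(1+h_i)/w_i}$ of $\theta_i$ and variance at most $4(1+h_i)/w_i$.

*Condition (S2).* Let $k<L$, $h_i\le2$ and $m_k\theta_i^2\le1$. In a good round at a grade at most $k$, Chebyshev's inequality bounds the probability of an alarm by $12/14^2<1/16$.

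On $\{K_i=k\}\setminus B_i$, all $3L$ rounds are of this type. The counter is nonnegative and there were fewer than $L$ gambles, so at least $L$ rounds had an alarm. This has probability at most $\binom{3L}L16^{-L}\le2^{-L}\le1/p$.

*Condition (S1).* Suppose that $m_l\theta_i^2\ge36^2(1+h_i)$. In a good round at grade $l$, the absence of an alarm requires $\tilde\theta_i$ to deviate from its mean by at least $|\theta_i|/2$. This has probability at most

$$\epsilon_l=\frac{16(1+h_i)}{m_l\theta_i^2}\le\frac12.$$

The pair enters grade $l$ with counter $0$. Regard its gamble as the counter reaching $-1$. Until then, and while the rounds are good, $\{\epsilon_l/(1-\epsilon_l)\}^{\text{counter}+1}$ is a supermartingale. Given the past at entry, the probability of gambling at grade $l$ before any bad round is thus at most $2\epsilon_l$.

If $m_k\theta_i^2\ge4\cdot36^2(1+h_i)$, then $k\ge3$. Reaching grade $k$ requires gambling at both $k-2$ and $k-1$, so

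$$\mathrm P(K_i=k,\,B_i^c\,|\,\mathcal P)\le4\epsilon_{k-2}\epsilon_{k-1}\le C\Big(\frac{1+h_i}{m_k\theta_i^2}\Big)^2.$$

For smaller $m_k\theta_i^2$, (S1) is trivial. ∎

## B A common analysis of the two rules

Let $\mathcal X$ and $\mathcal G$ be generated by the levels of the pairs and by the lifetimes, and let $\mathcal P=\mathcal X\vee\mathcal G$. Let $\Omega\in\mathcal G$ be the event that the preparation succeeds. Chernoff's bound gives $\mathrm P(\Omega^c)\le2pLe^{-cn_L}$. For the analysis, the grades are also defined outside $\Omega$, as though Stage 1 had been run, with an empty pool replaced by new uniform levels. We assume $m_L\le Cp$ and $N\ge Cp^6$, the last constant being large enough that $n_L\ge2$.

Put $q(x)=\mathrm Ef(x,Z)^2$. For $i\in I_j$, with $z$ denoting the other $p-1$ inputs, define

$$H_i(z)=\tfrac12\{g(x_i^+,z)-g(x_i^-,z)\},\qquad Q_i(z)=\tfrac12\{q(x_i^+,z)+q(x_i^-,z)\}.$$

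Let $\theta_i,h_i$ be their integrals under the uniform law. Let $\theta_{i,k},h_{i,k}$ be their integrals under the law of $z$ in a block of grade $k$. Put $\delta_{i,k}=\theta_{i,k}-\theta_i$ and $\eta_{i,k}=h_{i,k}-h_i$. In such a block,

$$\mathrm E[\xi_{i,t}|\mathcal P]=\theta_{i,k},\qquad\mathrm E[\xi_{i,t}^2|\mathcal P]=n_{j,k}h_{i,k}.$$

We have $H_i^2\le Q_i$ and $\mathrm E\int Q_i^2\le1$. Hence $\theta_i^2\le h_i$ and $\mathrm Eh_i^2\le1$. Also $\mathrm E\theta_i^2=V_j/2$. The symbol $\mathrm E_j$ denotes an expectation for a generic pair of input $j$, whose subscript is dropped.

We need one identity. Let $\mu_{j'}$ be independent random signed measures of total mass one, of the finite kinds used in this paper. Suppose that $\mathrm E\mu_{j'}(a)=0$ and $\mathrm E\mu_{j'}(a)\mu_{j'}(b)=\gamma_{j'}\int ab$ for centered $a,b\in L^2[0,1]$. Let $H=\sum_AH_A$ be the orthogonal Hoeffding decomposition of a square-integrable function. Expanding $H$ in a tensor orthonormal basis that contains the constants gives

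$$\mathrm E\Big(\int H\,d\textstyle\bigotimes_{j'}\mu_{j'}-\displaystyle\int H\Big)^2=\sum_{A\ne\emptyset}\|H_A\|^2\prod_{j'\in A}\gamma_{j'}.\tag{6}$$

**Lemma 1.** *Put $\chi_i=\sum_{A\ne\emptyset}2^{1-|A|}\|(H_i)_A\|^2$, so that $\chi_i\le h_i$. Then*

$$\sum_j\mathrm E_j[h^2\mathbf 1(h>2)]\le2,\qquad\sum_j\mathrm E_j[(1+h)(\theta^2+\chi)]\le C.$$

*Moreover, on $\Omega$,*

$$\mathrm E[\delta_{i,k}^2|\mathcal G,x_i^\pm]\le\frac{\chi_i}{n_k},\qquad\mathrm E[\eta_{i,k}^2|\mathcal G]\le\frac1{n_k},\qquad\mathrm E[\delta_{i,k}^4|\mathcal G]\le\frac{48}{n_k^2}.$$

*Proof.* The main effects of $q$ are orthogonal, so $\sum_j\operatorname{Var}_jh\le\frac12\operatorname{Var}q(X)\le\frac12$. Since $\mathrm E_jh\le1$, we have $h\le2(h-\mathrm E_jh)$ when $h>2$. This proves the first bound.

Next, $\sum_j\mathrm E_j\theta^2\le1/2$ and $\mathrm E_j\|H_A\|^2=\frac12\|g_{A\cup\{j\}}\|^2$. Therefore

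$$\sum_j\mathrm E_j\chi=\sum_{|A|\ge2}|A|\,2^{1-|A|}\|g_A\|^2\le1.$$

Splitting at $h=2$ and using $\theta^2,\chi\le h$ proves the second bound.

On $\Omega$, each pool of grade $k$ contains at least $\lceil n_k\rceil$ i.i.d. levels. The two second-moment bounds follow from (6) with $\gamma_{j'}\le1/n_k\le1/2$.

For the last bound we use Hoeffding's averaging argument [6, Section 5]. Choose an ordered list of $\lceil n_k\rceil$ distinct levels from each pool, and align the lists. This gives $\lceil n_k\rceil$ i.i.d. uniform vectors $z$. The number $\delta_{i,k}$ is the average, over all such choices, of the empirical mean of $H_i(z)-\theta_i$. By Jensen's inequality, its fourth moment is at most $3n_k^{-2}\,\mathrm E\int(H_i-\theta_i)^4\le48n_k^{-2}$. ∎

The gambles enter the analysis through the fairness condition

**(F)** $\mathrm E[\prod_{i\in A}w_i\,|\,\mathcal X]=m_1^{|A|}$ for every set $A$ of pairs.

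Under (F), the product $\prod_{i\in I_j}(1+w_i/m_L)$ has conditional mean at most $e^{n_L}$. Since $1+x\ge2^x$ on $[0,1]$, Markov's inequality gives

$$\mathrm P\Big(\sum_{i\in I_j}w_i>2N\,\Big|\,\mathcal X\Big)\le(e/4)^{n_L}.\tag{7}$$

**Proposition 2.** *Assume (F). Assume also that there are events $B_i$ such that, on $\Omega$ and for $1\le k\le L$,*

**(S1)** $\mathrm P(K_i=k,B_i^c|\mathcal P)\le C\big\{m_1(1+h_i)/(m_k\theta_i^2)\big\}^2$;

**(S2)** $\mathrm P(K_i=k,B_i^c|\mathcal P)\le1/p$ *if $k<L$, $h_i\le2$ and $m_k\theta_i^2\le1$;*

*and such that*

**(S3)** $\mathrm E[h_i^2\mathbf 1_{B_i\cap\Omega}|G_i]\le Cp^{-4}$.

*Then (2) holds.*

*Proof.* Put $\Theta=(m_1+p/m_L)/N$. Let $a_k$ be the smallest of $1$, the bound in (S1) and, when it applies, the bound in (S2). It depends only on the two levels of the pair. Since $m_{k+1}\ge2m_k$, summing geometric series gives

$$\sum_km_k\theta^2a_k\le Cm_1(1+h),\qquad\sum_k\frac{h^2a_k}{m_k}\le2h^2\mathbf 1(h>2)+C\Big(\theta^2+\frac1{m_L}+\frac1p\Big).\tag{8}$$

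We first show that

$$\frac1{N^2}\sum_j\sum_{i\in I_j}\mathrm E\big[w_i^2\theta_i^4+h_i^2\mathbf 1(w_i>0)\big]\le C\Theta.\tag{9}$$

The event $K_i=k$ requires $G_i\ge k$, and $n_1\mathrm P(G_i\ge k)=N/m_k$. The events $\Omega\setminus B_i$ thus contribute at most

$$\frac1N\sum_j\sum_k\mathrm E_j\big[(m_k\theta^4+h^2/m_k)a_k\big]\le C\Theta,$$

by (8) and Lemma 1. On $\Omega\cap B_i$ the integrand is at most $2m_{G_i}^2h_i^2$, and $\mathrm Em_{G_i}^2\le2m_1m_L$. By (S3), these events contribute at most $Cm_Lp^{-3}/N$. Finally, $\Omega^c$ is independent of the levels and contributes at most $2pm_L^2\mathrm P(\Omega^c)/N\le C/N$. This proves (9).

Let $\Omega'\subset\Omega$ be the event that, in addition, $\sum_{i\in I_j}w_i\le2N$ for every $j$. With sums over the $i\in I_j$ such that $K_i\ge1$, write $\frac12(\widehat V_j-V_j)=E_{1j}+E_{2j}+E_{3j}+E_{4j}$, where

$$E_{1j}=\frac1N\sum_iw_i\theta_i^2-\frac{V_j}2,\qquad E_{2j}=\frac2N\sum_iw_i\theta_i\delta_{i,K_i},$$

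$$E_{3j}=\frac1N\sum_iw_i\delta_{i,K_i}^2,\qquad E_{4j}=\frac1N\sum_iw_i\big(U_{i,K_i}-\theta_{i,K_i}^2\big).$$

*First term.* By (F), the variables $w_i\theta_i^2$, $i\in I_j$, are uncorrelated with mean $m_1V_j/2$. Hence $\sum_j\mathrm EE_{1j}^2\le C\Theta$ by (9).

*Second term.* On $\Omega'$, the Cauchy-Schwarz inequality gives $E_{2j}^2\le(8/N)\sum_iw_i\theta_i^2\delta_{i,K_i}^2$. Hence

$$\mathrm E[E_{2j}^2\mathbf 1_{\Omega'}]\le8\sum_k\mathrm E_j\big[\theta^2\delta_k^2\,\mathbf 1(K=k)\mathbf 1_\Omega\,\big|\,G\ge k\big].$$

The variable $\theta^2\delta_k^2$ is $\mathcal P$-measurable. By Lemma 1 and (8), the part outside $B$ is at most

$$8\sum_k\frac{\mathrm E_j[\theta^2a_k\chi]}{n_k}\le\frac{Cm_1}N\,\mathrm E_j[(1+h)\chi].$$

By the Cauchy-Schwarz inequality, (S3) and Lemma 1, the part on $B$ is at most $C\sum_kp^{-2}/n_k\le C/(pN)$. The sum over $j$ is at most $C\Theta$.

*Third term.* We have $0\le E_{3j}\le\sum_kn_k^{-1}\sum_{i\in I_{j,k}}\delta_{i,k}^2$. Minkowski's inequality, applied given $\mathcal G$, yields $\mathrm E[E_{3j}^2\mathbf 1_\Omega]\le C/n_L^2$. The sum over $j$ is at most $Cpm_L^2/N^2\le C/N$.

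*Fourth term.* Given $\mathcal P$ and Stage 1, the blocks of Stage 2 are independent and $E_{4j}$ is centered. The sum $\sum_{K_i=k}U_{i,k}$ is a U-statistic with kernel $\sum_{K_i=k}\xi_{i,1}\xi_{i,2}$. Since $\xi_{i,t}\xi_{i',t}=0$ for distinct pairs of the same input, its conditional variance is at most

$$\frac{4n_{j,k}}N\sum_{K_i=k}\theta_{i,k}^2h_{i,k}+\frac{2n_{j,k}^2}{N(N-1)}\sum_{K_i=k}h_{i,k}^2.$$

On $\Omega$ we have $n_{j,k}\le2N/m_k$. Using $2m_k\theta_{i,k}^2h_{i,k}\le m_k^2\theta_{i,k}^4+h_{i,k}^2$, we bound the conditional variance of $E_{4j}$ by

$$\frac C{N^2}\sum_k\sum_{K_i=k}\big(m_k^2\theta_i^4+h_i^2+m_k^2\delta_{i,k}^4+\eta_{i,k}^2\big).$$

The first two summands are controlled by (9). For the last two, extend the inner sum to the whole pool. By Lemma 1 their expectation on $\Omega$, summed over $j$, is at most $Cp(m_L^3/N+L)/N^2\le C/N$.

We have shown that $\mathrm E[\|\widehat{\mathbf V}-\mathbf V\|^2\mathbf 1_{\Omega'}]\le C\Theta$. The estimate $\hat\sigma^2$ of the denominator $\sigma^2\in[v,1]$ has mean squared error at most $C/n_1=Cm_1/N$. Since $\|\mathbf V\|\le1$, on $\Omega'$ we have

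$$\|\widehat{\mathbf S}-\mathbf S\|\le v^{-1}\|\widehat{\mathbf V}-\mathbf V\|+v^{-2}|\hat\sigma^2-\sigma^2|.$$

Outside $\Omega'$ the loss is $\|\mathbf S\|^2\le1$. By (7) and $n_L\ge cN^{5/6}$, that event has probability at most $Cp^2e^{-cn_L}\le C/N$. ∎

## C Information calculations

Put $p'=\lfloor p/2\rfloor$. Call a measure $\nu$ on $[-1,1]\setminus\{0\}$ *admissible* if it is symmetric, has mass at most $1/3$, and satisfies $\int\beta^2\nu(d\beta)=1/(4p)$. For each $j\le2p'$, take an admissible $\nu_j$ and a number $\alpha_j\in[1/2,3/2]$.

Divide $[0,1]$ into $J$ equal cells. Let $\vartheta_j$ be a random step function whose value on each cell has law $\alpha_j\nu_j$ off zero, with the remaining mass at zero. All these values are independent. Consider the random model

$$Y=\frac12\Big(\sum_{j\le2p'}\vartheta_j(X_j)+Z\Big),\qquad Z\sim N(0,1).\tag{10}$$

For a given design, let $\mathrm P_\alpha$ be the joint law of the model and the data.

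Fix an input $j\le 2p'$, and reveal the seed and all $\vartheta_{j'}$ with $j'\ne j$. A run whose $j$th input lies in cell $i$ then amounts to observing the value of $\vartheta_j$ on that cell with standard Gaussian noise. Represent the successive observations in cell $i$ as the unit increments of a Brownian motion $W^i$ with that drift. Let $\tau_i$ be the total number of runs in the cell. Define

$$M^i_\beta(u)=\cosh(\beta W^i_u)\,e^{-\beta^2u/2},\qquad A_i=\int\big(M^i_\beta(\tau_i)-1\big)\,\nu_j(d\beta),\qquad\psi(x)=\frac{x^2}{2+x}.$$

On $[-1,\infty)$, the function $\psi$ is convex and $\psi(x)\le\min(x^2,|x|)$.

Let $\mathrm P^i$ be $\mathrm P_\alpha$ conditioned on $\vartheta_j$ vanishing on cell $i$. That event has probability at least $1/2$, so $\mathrm P^i\le2\mathrm P_\alpha$. Under $\mathrm P^i$, the process $W^i$ is a standard Brownian motion, independent of the revealed variables and of the other paths. Once these are added to its filtration at time zero, $\tau_i$ is a bounded stopping time and $M^i_\beta$ is a martingale.

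**Lemma 2.** *Let $1\le\phi\le p$ and $T\ge p^2$, and fix a design. Suppose that the $\nu_j$ can be chosen so that, for every $j$ and $\alpha$,*

$$\limsup_{J\to\infty}\sum_i\mathrm E^i\psi(A_i)\le\frac{CT}{p\phi}.$$

*Then every estimator has worst-case risk at least $c\phi/T$ on $\mathcal M$.*

*Proof.* Let $\alpha$ and $\alpha'$ differ only at $j$. The likelihood of the data and the revealed variables, relative to the case $\vartheta_j\equiv0$, is $\prod_i(1+\alpha_jA_i)$. Their law under $\mathrm P_\alpha$ has density $1+\alpha_jA_i$ with respect to their law under $\mathrm P^i$. In particular $\mathrm E^iA_i=0$, so $1+\alpha_j'A_i$ is also a density.

The Kullback-Leibler divergence between the laws under $\alpha$ and $\alpha'$ is therefore

$$\sum_i\mathrm E^i\Big[(1+\alpha_jA_i)\log\frac{1+\alpha_jA_i}{1+\alpha_j'A_i}\Big]\le\sum_i\mathrm E^i\frac{(\alpha_j-\alpha_j')^2A_i^2}{1+\alpha_j'A_i}\le4(\alpha_j-\alpha_j')^2\sum_i\mathrm E^i\psi(A_i).\tag{11}$$

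The first inequality is the chi-square bound, and the second uses $A_i\ge-1/3$.

Let $\epsilon^2=c_1p\phi/T$ with $c_1\le1/4$. For $\omega\in\{-1,1\}^{p'}$, put $\alpha_{2a-1}=1+\epsilon\omega_a$ and $\alpha_{2a}=1-\epsilon\omega_a$. Flipping one sign changes two of the $\alpha_j$. By (11), Pinsker's inequality and the triangle inequality, it changes the law of the data by at most $1/2$ in total variation, for $c_1$ small and $J$ large. Assouad's lemma [17, Theorem 2.12] states that, in this situation, any estimator of $\omega$ has an expected number of wrong signs of at least $p'/4$ for some $\omega$.

As $J\to\infty$, the law of large numbers shows that the moments of the realized model (10) converge in probability:

$$V_j\to\frac{\alpha_j}{16p},\qquad\operatorname{Var}g(X)\to\frac{p'}{8p}\in\Big[\frac1{24},\frac1{16}\Big].$$

Also $\operatorname{Var}Y=\operatorname{Var}g(X)+1/4$, and the limit of $\mathrm EY^4$ is at most $\{3(5/4)^2+1/4\}/16<1$. The model thus belongs to $\mathcal M$ with probability tending to one. Moreover, $S_j\to\kappa\alpha_j/p$, where $\kappa\ge1/5$ does not depend on $\omega$.

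We may assume that $\widehat{\mathbf S}\in[0,1]^p$. Estimate $\omega_a$ by the sign of $\widehat S_{2a-1}-\kappa/p$. A wrong sign costs at least $(\kappa\epsilon/p)^2$ relative to the limiting index. Letting $J\to\infty$, the worst-case risk is at least $(p'/4)(\kappa\epsilon/p)^2\ge c\phi/T$. ∎

**Lemma 3.** *There is an admissible $\nu$ such that, with $\nu_j=\nu$, every sequential design satisfies $\sum_i\mathrm E^i\psi(A_i)\le CT/(p\ell)$.*

*Proof.* Put $R=\lfloor\log_4p\rfloor+1$. For $0\le r<R$, let $\nu$ give mass $4^r/(4pR)$ to $\{\pm2^{-r}\}$, split equally between the two points. This measure is admissible.

Fix a cell $i$, work under $\mathrm P^i$, and drop the index. Put $D=\max_{u\le\tau}(u+W_u^2)$. By Doob's inequality, $\mathrm ED\le5\mathrm E\tau$.

On $\{\beta^2D<1\}$ we have $|M_\beta(\tau)-1|\le\beta^2D$. The complementary event is $\{\sigma\le\tau\}$, where $\sigma$ is the first time at which $u+W_u^2=\beta^{-2}$. On this event, use $\psi(M-1)\le M+1$ and

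$$\mathrm E[M_\beta(\tau)\mathbf 1(\sigma\le\tau)]=\mathrm E[M_\beta(\sigma)\mathbf 1(\sigma\le\tau)]\le\cosh(1)\,\mathrm P(\sigma\le\tau).$$

Altogether, $\mathrm E\psi(M_\beta(\tau)-1)\le3\,\mathrm E\min(1,\beta^4D^2)$.

Since $\psi(0)=0$ and $\nu$ has mass at most one, Jensen's inequality gives

$$\mathrm E\psi(A)\le\frac3{4pR}\,\mathrm E\sum_r4^r\min(1,16^{-r}D^2)\le\frac{9\,\mathrm ED}{4pR}\le\frac{C\,\mathrm E\tau}{p\ell}.$$

Finally, $\sum_i\mathrm E^i\tau_i\le2\,\mathrm E_\alpha\sum_i\tau_i\le2T$. ∎

**Lemma 4.** *For $1\le s\le p$, let $\nu_j$ give mass $s/(4p)$ to $\{\pm s^{-1/2}\}$, split equally. This measure is admissible. Put*

$$\iota(m,s)=\min\Big\{\frac sm,\ \frac mp\,e^{m/s}\Big\}\le e.$$

*Then every fixed design satisfies*

$$\limsup_{J\to\infty}\sum_i\mathrm E^i\psi(A_i)\le\frac1p\,\mathrm E\sum_t\iota(r_{j,t},s).$$

*Proof.* Given the seed, $\tau_i=m$ is deterministic. With $\beta=s^{-1/2}$, we have $\mathrm E^i|M^i_\beta(m)-1|\le2$ and

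$$\mathrm E^i\big(M^i_\beta(m)-1\big)^2=\cosh(m/s)-1\le(m/s)^2e^{m/s}.$$

Thus a cell visited $m$ times contributes at most $(m/p)\,\iota(m,s)$. For each seed, distinct levels lie in distinct cells once $J$ is large. Dominated convergence concludes. ∎

**Lemma 5.** *Let $1\le\phi\le p$, $m^\circ=p/\phi$ and $y(a)=1+\log(m^\circ/a)$. Let $[a_l,a_l']$, $1\le l\le r$, be subintervals of $[2\ell,m^\circ]$ with disjoint interiors and $a_l'\ge2a_l$. Put $\Gamma=\sum_ly(a_l)\,a_l'/a_l$. Then there is a random $s\in[1,p]$ such that*

$$\mathrm E\,\iota(m,s)\le\frac e\phi+\frac8\Gamma\qquad\text{for all }m>0\text{ outside }\bigcup_l(a_l,a_l'/4).$$

*Proof.* Put $s_l=a_l/y(a_l)$. It lies in $[1,p]$ because $1\le y(a_l)\le2\ell$. Let $s=s_l$ with probability $a_l'/(s_l\Gamma)$.

If $m\le a_l$, then $\iota(m,s_l)\le(a_l/p)e^{y(a_l)}=e/\phi$. Every other $l$ satisfies $a_l'\le4m$. Since $\iota(m,s_l)\le s_l/m$, such an $l$ contributes at most $a_l'/(m\Gamma)$ to the expectation. The $a_l'$ at least double from one interval to the next, so these contributions sum to at most $8/\Gamma$. ∎
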